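# CLIQUE RECOVERY BY CANCELLATION AND COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few simulator calls can predict many interventions when interactions are confined to the cliques of a graph. Anonymous (2027) proves that this prediction remains accurate when the clique model holds only approximately. We prove that theorem, with the same hypotheses and constant, from one binomial cancellation and one triangle inequality. The prediction error is a signed sum that vanishes on the model, and the constant bounds its number of terms. No coefficient error is estimated and no inversion theorem is quoted. Counting also proves the two companion results, that the queries are necessary and that bag load controls their number, in stronger forms. All proofs are self-contained.

## 1 INTRODUCTION

A surrogate can match every queried value and still choose a poor deployment. Errors on small groups of edits accumulate when the surrogate predicts a larger group. The main theorem of Anonymous (2027), which we call *the source*, bounds this accumulation for clique queries (its Theorem 1). Its proof converts value errors into coefficient errors and then converts them back. Is the passage through coefficients needed?

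It is not. **First**, we write the prediction error as a signed sum of objective values and count the terms. **Next**, we show that no query can be saved by counting the possible answers. **Finally**, we bound the number of queries by counting each clique at its last member. The contributions are:

1. **A direct proof of agnostic recovery.** We prove the main theorem for every graph and interaction order. The same argument identifies the best constant at each deployment.
2. **A pigeonhole proof of necessity.** One count replaces the source's separate nullspace and Gaussian-prior arguments. It also excludes recovery with any fixed positive success probability.
3. **A query budget without shadow span.** We prove the bag-load theorem directly and remove the factor $h$ from its bound.

## 2 RELATED WORK

**Möbius inversion and interpolation.** The reconstruction formula is classical (Rota, 1964). It also underlies the canonical parameterization of graphical models (Abbeel et al., 2006). The usual error analysis on downward-closed families combines a bound on the interpolation operator with Lebesgue's inequality (Cohen and Migliorati, 2016), and the source's proof has this form. Expanding a truncated Möbius sum into function values is standard for many-body expansions (Barker et al., 2024). Studying a remainder functional that annihilates the model goes back to Peano (see Davis, 1963). Our proof combines these last two ideas.

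**Query lower bounds.** Counting possible answers is the classical lower-bound method for coin weighing (Erdős and Rényi, 1963). Related information bounds appear in sparse recovery (Do Ba et al., 2010) and sparse Möbius learning (Erginbas et al., 2026). We apply the count to a growing integer grid, which handles adaptivity, randomization, and approximation together.

**Subtrees and clique counts.** Intersection graphs of subtrees are chordal (Gavril, 1974), and ordering subtrees by their highest nodes is a textbook way to see this. Counting cliques along an elimination order is also standard (Wood, 2016, Lemma 18). We use one such order for both purposes and prove what we need about it.

## 3 GRAPH-INDUCED RECOVERY BY COUNTING

### 3.1 Recovery setting

Let $H$ be any graph on a shortlist $S$ of $r$ candidates, and let $1\le d\le k$. The objective $F$ is a real function on the feasible deployments $\mathcal X_k(S)=\{B\subseteq S:|B|\le k\}$. Write $\|\cdot\|$ for the maximum norm on this family.

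Let $\mathcal C_d(H)$ be the nonempty cliques of size at most $d$, and put $\mathcal Q=\mathcal C_d(H)\cup\{\varnothing\}$. The model class $\mathcal G_{H,d}$ consists of the functions

$$G_\theta(B)=\sum_{A\in\mathcal Q}\theta_A\mathbf 1\{A\subseteq B\},\qquad \theta\in\mathbb R^{\mathcal Q}.$$

The Möbius reconstruction, as defined in the source's Algorithm 1, is

$$\widehat G(B)=\sum_{U\in\mathcal Q,\;U\subseteq B}\ \sum_{W\subseteq U}(-1)^{|U\setminus W|}F(W).\tag{1}$$

Its error will be measured against

$$\varepsilon^\star=\inf_{G\in\mathcal G_{H,d}}\|F-G\|,\qquad \Gamma=\max_{B\in\mathcal X_k(S)}|\mathcal C_d(H[B])|.$$

### 3.2 Recovery error and query necessity

We begin with the main theorem at its original strength. All proofs are in Appendix A.

**Theorem 1 (Agnostic clique recovery; source, Theorem 1).** *Reconstruction (1) uses exactly $1+|\mathcal C_d(H)|$ queries and satisfies*

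$$\|F-\widehat G\|\le(2+\Gamma\,2^d)\,\varepsilon^\star.$$

*For any maximizer $\widehat B$ of $\widehat G$ on $\mathcal X_k(S)$, the regret $\max_{B\in\mathcal X_k(S)}F(B)-F(\widehat B)$ is at most twice this bound.*

The constant counts one term for the deployment, one for the empty set, and at most $2^d$ for each clique inside the deployment. The next result shows that fewer queries cannot recover the model.

**Proposition 2 (Query necessity).** *Suppose an adaptive, possibly randomized algorithm outputs $\widehat\theta$ after at most $q<D=1+|\mathcal C_d(H)|$ noiseless value queries to $G_\theta$. Then for every $\rho\ge0$,*

$$\inf_\theta\ \Pr\big(\|\widehat\theta-\theta\|_\infty\le\rho\big)=0.$$

*In particular, exact identification requires $D$ queries, and $\sup_\theta\mathbb E\|\widehat\theta-\theta\|_2^2=\infty$.*

The two consequences form the source's Proposition 2. The displayed statement adds that the infinite risk is not caused by rare failures.

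### 3.3 Query budgets from bag load

Theorem 1 pays one query per clique, so it remains to count cliques. Let $(T,\{X_t\})$ be a tree decomposition of a base graph. Each candidate $i$ has a nonempty connected footprint $\Psi_i$ in that graph, with shadow $K_i=\{t:X_t\cap\Psi_i\ne\varnothing\}$. The load of $t$ is $\ell_t=|L_t|$, where $L_t=\{i\in S:t\in K_i\}$.

**Theorem 3 (Span-free bag-load compression).** *Let $H$ join two candidates exactly when their shadows meet, and suppose every load is at most $\eta$. Then $H$ is chordal, $\mathrm{tw}(H)\le\eta-1$, and*

$$|\mathcal C_d(H)|\le\min\left\{\sum_t\sum_{s=1}^d\binom{\ell_t}{s},\ \ r\sum_{s=0}^{d-1}\binom{\eta-1}{s}\right\}.$$

The source's Theorem 3 multiplies the second expression by a bound $h\ge1$ on the shadow sizes. That factor is unnecessary: long shadows increase this budget only through the loads they create.

### 3.4 The end-to-end guarantee

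The preceding results concern the shortlist. For completeness, we record how they combine with the source's certificate for omitted candidates.

Let $F$ be defined on $\mathcal X_k(P)$ for a pool $P\supseteq S$, and let $G$ be any function within $\varepsilon$ of $F$ there. For $u\in P\setminus S$, suppose $c(u)\ge0$ bounds $G(A\cup\{u\})-G(A)$ from above for all $A\subseteq P\setminus\{u\}$ with $|A|<k$. Let $C_{\rm out}$ be the sum of the $k$ largest values $c(u)$, padded with zeros if needed.

**Corollary 4 (End-to-end regret).** *If $\widehat B$ maximizes over $\mathcal X_k(S)$ a surrogate with uniform error at most $\delta$ on that family, then*

$$\max_{B\in\mathcal X_k(P)}F(B)-F(\widehat B)\le2\varepsilon+C_{\rm out}+2\delta.$$

Theorem 1 supplies $\delta=(2+\Gamma2^d)\varepsilon^\star$, which gives the source's Corollary 13. Taking $F$ itself as the surrogate gives its Theorem 4. Taking $\delta$ to be the pairwise error plus the omitted-pair tail gives its Corollary 5.

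## 4 PROOF COMPARISON

Table 1 lists the steps that each proof needs.

*Table 1: Ingredients of the source's proofs (its Appendices D.1, D.2, and D.5.1) and of the present proofs.*

| Result | Source | Here |
|---|---|---|
| Theorem 1 | Near-optimal comparator; quoted inversion theorem; error bound for each coefficient; separate constant term; resummation; transfer from comparator to objective | One binomial cancellation; one triangle inequality |
| Proposition 2 | Nullspace adversary; invertibility of the evaluation matrix; Gaussian conditioning under adaptive queries; Bayes risk | One count of possible outputs |
| Theorem 3 | Gavril's theorem; Helly property; binomial inequality; double count of shadow sizes | One ordering of the candidates |

**Extent of the simplification.** For Theorem 1 the gain is modest, because the source's proof is already short. We remove its coefficient stage and prove the cancellation that it quotes, but the cancellation is the same classical one. Every proof must account for it: with $H$ complete, $d=k=r$, and $\varepsilon^\star=0$, the theorem is the Boolean inversion formula. We know of no shorter self-contained proof. For Proposition 2 the method differs entirely from the source's. For Theorem 3 a standard argument gives a better bound. The proof of Corollary 4 is the source's own, and we claim no simplification there.

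## 5 CONCLUSION

Clique recovery is stable because its error is a short signed sum that vanishes on the model. Counting the terms gives the recovery bound. Counting answers shows that the queries are necessary, and counting cliques at their last members bounds the cost.

## REPRODUCIBILITY STATEMENT

This note contains no experiments. Appendix A uses only the definitions in Section 3 and relies on no result from the source or the other references.

## APPENDIX A: PROOFS

### A.1 Proof of Agnostic Clique Recovery

Fix $B\in\mathcal X_k(S)$. By (1), the error $F(B)-\widehat G(B)$ equals $R(F)$, where $R$ is the linear functional

$$R(f)=f(B)-\sum_{U\in\mathcal Q,\;U\subseteq B}\ \sum_{W\subseteq U}(-1)^{|U\setminus W|}f(W).$$

*Cancel.* Take $f(W)=\mathbf 1\{A\subseteq W\}$ with $A\in\mathcal Q$. The inner sum is $0$ if $A\not\subseteq U$, is $(1-1)^{|U\setminus A|}=0$ if $A\subsetneq U$, and is $1$ if $A=U$. The double sum is therefore $\mathbf 1\{A\subseteq B\}=f(B)$. These functions span $\mathcal G_{H,d}$, so $R$ vanishes on that class.

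*Count.* The expression $R(f)$ has at most $2+\Gamma2^d$ terms, each of the form $\pm f(W)$ with $W\subseteq B$. Hence, for every $G\in\mathcal G_{H,d}$,

$$|F(B)-\widehat G(B)|=|R(F-G)|\le(2+\Gamma2^d)\,\|F-G\|.$$

Taking the infimum over $G$ proves the error bound.

For the regret, any $\delta\ge\|F-\widehat G\|$ and any feasible $B$ satisfy

$$F(B)\le\widehat G(B)+\delta\le\widehat G(\widehat B)+\delta\le F(\widehat B)+2\delta.\tag{2}$$

Finally, $\mathcal Q$ is closed under subsets, so (1) reads $F$ exactly on the $1+|\mathcal C_d(H)|$ members of $\mathcal Q$. ∎

**Remark (Best constant).** Collect equal terms to write $R(f)=\sum_Wa_Wf(W)$. The same proof gives $|R(F)|\le\varepsilon^\star\sum_W|a_W|$. No smaller constant works at $B$. Indeed, $F(W)=\operatorname{sign}(a_W)$ has $R(F)=\sum_W|a_W|$, and comparison with $G=0$ gives $\varepsilon^\star\le1$.

### A.2 Proof of Query Necessity

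Pad the algorithm to make exactly $q$ queries. Draw $\theta$ uniformly from $\{1,\dots,N\}^D$, independently of the algorithm's random seed. Every answer then lies in $\{1,\dots,DN\}$.

For a fixed seed, the answers determine the output, so there are at most $(DN)^q$ possible outputs. Each is within $\ell_\infty$-distance $\rho$ of at most $(2\rho+1)^D$ grid points. Averaging over the seed gives

$$\Pr\big(\|\widehat\theta-\theta\|_\infty\le\rho\big)\le\frac{(DN)^q(2\rho+1)^D}{N^D}.$$

Some fixed $\theta$ has success probability at most this average, and the bound tends to zero as $N\to\infty$ because $q<D$. This proves the displayed claim.

The case $\rho=0$ excludes exact identification. For every $\rho$, some $\theta$ has error exceeding $\rho$ with probability at least $1/2$. Its mean squared error is at least $\rho^2/2$, so the supremum is infinite. ∎

### A.3 Proof of Span-Free Bag-Load Compression

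The bags containing a given base vertex form a nonempty subtree of $T$, and the subtrees of adjacent vertices meet. Since $\Psi_i$ is connected, their union $K_i$ over the vertices of $\Psi_i$ is a nonempty subtree. Candidate $i$ belongs to $L_t$ exactly for $t\in K_i$, and each edge of $H$ lies in some $L_t$. Thus $(T,\{L_t\})$ is a tree decomposition of $H$, and $\mathrm{tw}(H)\le\eta-1$.

Root $T$, let $t_i$ be the node of $K_i$ nearest the root, and order the candidates by nondecreasing depth of $t_i$. We claim that

$$i\text{ and all its earlier neighbors lie in the clique }L_{t_i}.\tag{3}$$

Clearly $i\in L_{t_i}$. Let $j$ be an earlier neighbor, and choose $t\in K_i\cap K_j$. The path from $t$ to the root contains both $t_i$ and $t_j$, and reaches $t_i$ no later than $t_j$. Its segment from $t$ to $t_j$ lies in $K_j$. Hence $t_i\in K_j$, which proves (3).

On any cycle of length at least four, (3) makes the two cycle neighbors of the last candidate adjacent. So $H$ is chordal.

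By (3), a clique with last member $i$ is a subset of $L_{t_i}$. Counting the nonempty subsets of size at most $d$ in each $L_t$ gives the first bound. Choosing $i$, and then at most $d-1$ of the at most $\eta-1$ other members of $L_{t_i}$, gives the second. ∎

### A.4 Proof of the End-to-End Guarantee

Take $B\in\mathcal X_k(P)$ and delete the members of $B\setminus S$ one at a time. Deleting $u$ lowers $G$ by at most $c(u)$, so $G(B)\le G(B\cap S)+C_{\rm out}$. Therefore

$$F(B)\le F(B\cap S)+2\varepsilon+C_{\rm out}\le F(\widehat B)+2\varepsilon+C_{\rm out}+2\delta.$$

The last step is (2), which holds for any surrogate with uniform error at most $\delta$. ∎
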